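# When Gains Telescope: Tracking a Changing Mismatch with Few Target Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-guided data sampling observes the gain of a small model after every update, and the gain of a large target model only on rare audits. In practice, the target gain is a decrease in validation loss. Gains therefore telescope, and one evaluation of the target reveals its total gain since the previous evaluation. We ask how well this single number can follow $K$ data interventions whose values change during training.

With $T$ rounds, $\Gamma$ changes, $B$ evaluations, and proxy–target residual noise of scale $\sigma$, we show that the minimax regret is

$$\sqrt{K\Gamma T}+\frac{(\sigma K\Gamma T)^{2/3}}{B^{1/3}}+\frac{\Gamma T}{B}$$

up to a factor $\log^2T$, as soon as $B\ge4K\Gamma\log_2T$. Below order $K\Gamma/\log K$ evaluations, the regret is linear. The upper bound is attained without knowing $\Gamma$, by a policy that tests the mismatch of many interventions with one measurement. For constant noise, about $\sqrt{K\Gamma T}$ evaluations are necessary and sufficient for the full-feedback rate. A policy that retains only one-round gains needs a number of audits linear in $T$.

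## 1 Introduction

A small proxy model can guide the choice of training data for a large one, but the two models may prefer different data. Saadi et al. [2026] cast this as a bandit problem. The proxy reward is free, and an *audit* reveals the target reward of one round. When the means change $\Gamma$ times, their sliding-window policy has regret of order $\sqrt{\Gamma T\log T}$. This guarantee requires auditing a constant fraction of the rounds and tuning the window to $\Gamma$, and it depends on the smallest gap.

Their protocol produces more information than their model retains. The target reward is $Z_t=L_{t-1}-L_t$, where $L_t$ is the loss of the target on a fixed validation set, and the target is trained on every round. An audit has to compute $L_t$. Evaluations at rounds $s<t$ therefore give

$$L_s-L_t=Z_{s+1}+\dots+Z_t,$$

which covers all the unaudited rounds in between.

This raises a question: *how many evaluations does it take to follow a changing mismatch if the loss values are kept?* A stationary problem is easily handled by playing one intervention for a long stretch between two evaluations. Under change, every discarded intervention must also be watched, and an evaluation returns only one number. The controller can watch several interventions at once by training on all of them between two evaluations. However, this dilutes a change in any one of them, so the test must last longer and spend more updates on poor data. We determine the resulting trade-off between evaluations and regret.

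**Contributions.**

- We propose Pooled-MC, which calibrates interventions one at a time and then monitors their mismatches in random pools (Section 4). It needs neither the number of changes nor a gap condition.
- We bound its regret and prove a lower bound that matches up to $\log^2T$, jointly in $K,\Gamma,T,B$, and $\sigma$ (Sections 5.1 and 5.2). In an intermediate regime, halving the regret takes eight times as many evaluations.
- We locate the onset of learning at $B\approx K\Gamma$, and show that both keeping the loss values and pooling give polynomial gains (Section 5.2).
- We determine the rate under a variation budget, which covers smooth drift (Section 5.3).

## 2 Related Work

**Budgeted feedback.** In label-efficient prediction and bandits, a query reveals the feedback of one round [Cesa-Bianchi et al., 2005; Efroni et al., 2021]. The stationary bandit rate is then $T\sqrt{K/B}$. Li and Li [2025] obtain the rate $T(KV/B)^{1/3}$ under a variation budget $V$. Lee and Kosorok [2026] let the learner see a surrogate before it buys the primary outcome. The lower bounds of these works concern one-round feedback and do not apply to cumulative evaluations.

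**Batched and pooled feedback.** Batched bandits reveal all the rewards of a batch at its end [Perchet et al., 2016; Gao et al., 2019]. Their elimination algorithms use only one sum per arm and phase, as does our calibration. Pike-Burke et al. [2018] study delayed anonymous sums, and Lau et al. [2026] study one bit of feedback per batch. These models are stationary. Pooled testing goes back to Dorfman [1943], and our random-subset check is that of Freivalds [1977]. The closest use of pooling that we know is by Ghatak [2022], who plays groups of arms to identify a changed arm in a multi-play bandit. Here only one arm is played per round, and the pool size is dictated by a budget on observations.

**Non-stationary bandits.** Random checks at several scales, with rates that depend on the number of restarts, come from Auer et al. [2019]. Our checks interrupt one another like the replays of Suk and Kpotufe [2022]. Both works observe every reward. Our main lower bound hides a change in a poorly monitored period, as in Garivier and Moulines [2011]. Its new ingredient is a bound on the number of arms that one sum can monitor. The bound for very small budgets uses an averaging argument from adaptive sensing [Arias-Castro et al., 2013].

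## 3 Problem Formulation

**Rewards.** At round $t\le T$, the controller selects an arm $A_t\in[K]$, with $2\le K\le T$. The proxy and target rewards satisfy

$$Y_t=p_t(A_t)+\xi_t,\qquad Z_t-Y_t=\beta_t(A_t)+\eta_t.$$

Here $\beta_t$ is the mismatch and $r_t=p_t+\beta_t$ is the vector of target means.

**Evaluations.** The controller sees $Y_t$ at every round. After any round, it may *evaluate* the target and observe $S_t=\sum_{s\le t}Z_s=L_0-L_t$. We take $L_0$ as known. At most $B$ evaluations are allowed, where $1\le B\le T$. We call a *paired-audit policy* one that observes only the proxy rewards and at most $B$ individual values $Z_t$, as in Saadi et al. [2026].

**Assumption 1 (Piecewise-stationary feedback).** The means $(p_t,\beta_t)$ are fixed in advance and change at most $\Gamma$ times, with $1\le\Gamma\le T$. Moreover, $r_t\in[0,1]^K$. Conditionally on the controller's random seed and on all earlier rewards, observed or not, $\xi_t$ and $\eta_t$ are centered and sub-Gaussian with parameters $1$ and $\sigma\in(0,1]$.

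A *segment* is a maximal interval on which the means are constant.

**Objective.** The regret is $R_T=\sum_t\big(\max_kr_t(k)-r_t(A_t)\big)$. The minimax regret $R^\star$ is the infimum over policies of the largest $\mathbb E[R_T]$ under Assumption 1. Define

$$\Psi(x)=\sqrt{KxT}+\frac{(\sigma KxT)^{2/3}}{B^{1/3}}+\frac{xT}{B}.$$

We write $\ell=\ln T$. The letters $c,C$ denote positive absolute constants that may vary between occurrences.

## 4 Pooled Mismatch Correction

### 4.1 Epochs and Scales

Pooled-MC runs in epochs $e=1,2,\dots$ separated by alarms. Epoch $e$ is tuned as if there were $e$ changes. It uses

$$\theta=\frac{\Psi(e)}e,\quad g=\Big\lceil\frac{KT}{B\theta}\Big\rceil,\quad G=\Big\lceil\frac Kg\Big\rceil,\quad n_0=\lceil2560(1+\sigma^2g)\ell\rceil.$$

The value $\theta$ is the regret allowed per change. The arms are split into $G$ fixed groups of size at most $g$. Scale $i\ge0$ has accuracy, sample size, and test probability

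$$\epsilon_i=2^{-i},\qquad n_i=4^in_0,\qquad f_i=\frac{G\epsilon_i}{128\,\theta}.$$

Let $J$ be the largest nonnegative integer with $2^JKn_0\le\theta$, or $0$ if there is none.

### 4.2 Jobs and Calibration

The epoch builds sets $[K]=\mathcal A_0\supseteq\dots\supseteq\mathcal A_J$. Every round belongs to one *job*, and a job of scale $j$ plays only arms of $\mathcal A_j$.

Before each of its rounds, a job of scale $j$ makes a *draw*. The outcome is $i$ with probability $f_i$ for each $i<j$, and is blank otherwise. On outcome $i$, the job is suspended, a test of scale $i$ is run, and the job then draws again. On a blank outcome, the job plays its round.

A *calibration job* of scale $j$ plays one arm $k$ for $n_j$ rounds. It records the averages $\hat p_j(k)$ of $Y_t$ and $\hat\beta_j(k)$ of $Z_t-Y_t$ over these rounds, and sets $\hat r_j(k)=\hat p_j(k)+\hat\beta_j(k)$. Once all of $\mathcal A_j$ is calibrated,

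$$\mathcal A_{j+1}=\Big\{k\in\mathcal A_j:\hat r_j(k)\ge\max_{k'\in\mathcal A_j}\hat r_j(k')-2\epsilon_j\Big\}.\tag{1}$$

### 4.3 Pooled Tests

A *test* of scale $i$ is itself a job of scale $i$. It picks a uniformly random group and then a uniformly random subset of that group. The *pool* $U$ is the intersection of this subset with $\mathcal A_i$. The test plays each arm of $U$ for $n_i$ rounds. It then raises an alarm if the proxy average of some $k\in U$ differs from $\hat p_i(k)$ by more than $\epsilon_i/8$, or if

$$\Big|\frac1{n_i}\sum_{t}(Z_t-Y_t)-\sum_{k\in U}\hat\beta_i(k)\Big|>\frac{\epsilon_i}8,\tag{2}$$

where $t$ ranges over the test's own rounds.

The proxy is checked arm by arm at no cost in evaluations. Only the mismatch is pooled, which is why $g$ multiplies only $\sigma^2$ in $n_0$.

> **Algorithm 1: Pooled-MC.** Input: $K,T,B,\sigma$. In epoch $e$:
>
> 1. Set the parameters of Section 4.1 and $\mathcal A_0=[K]$.
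> 2. For $j=0,\dots,J-1$, calibrate every arm of $\mathcal A_j$ at scale $j$ and apply (1).
> 3. Run an *exploitation job* of scale $J$, which plays one arm of $\mathcal A_J$ indefinitely.
>
> An alarm cancels all jobs and starts epoch $e+1$. Evaluate at the end of every calibration job, and at the start and end of every test. If an evaluation would exceed the budget, play arm 1 until round $T$ instead.

Each run of consecutive rounds of a calibration job or a test lies between two evaluations. All the sums above are therefore observable.

## 5 Analysis

All proofs are in Appendix A.

### 5.1 Upper Bound

The two lemmas concern Pooled-MC without its budget cap. A calibrated scale $i$ is *valid* at round $t$ if $|\hat r_i(k)-r_t(k)|\le\epsilon_i$ for all $k\in\mathcal A_i$.

**Lemma 1 (Valid scales).** *If scales $0,\dots,i-1$ are valid at round $t$, every arm of $\mathcal A_i$ has gap at most $8\epsilon_i$ at that round.*

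A draw made just before round $t$ is *$i$-exposed* if its job has scale larger than $i$, scale $i$ is invalid at $t$, and at least $8gn_i$ rounds remain in the segment of $t$, counting $t$.

**Lemma 2 (Detection).** *For each epoch and each $i<J$, the expected number of $i$-exposed draws in that epoch is at most $512\,\theta/\epsilon_i$.*

Neither lemma requires an accurate calibration. Changes that occur during calibration therefore need no separate treatment.

**Theorem 1 (Regret of Pooled-MC).** *Under Assumption 1, if $B\ge4K\Gamma\log_2T$, then Pooled-MC satisfies $\mathbb E[R_T]\le C\ell^2\,\Psi(\Gamma)$.*

To see where the exponent $2/3$ comes from, take $\sigma=1$ and constant gaps, and ignore logarithms. A pool of $g$ arms needs $g^2$ rounds to reveal a change in one arm, so $B$ tests cost $Bg^2$. Each arm is tested every $KT/(gB)$ rounds, so detection delays cost $K\Gamma T/(gB)$. Balancing the two gives the middle term of $\Psi$.

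### 5.2 Lower Bounds

No adaptive choice of mixtures or evaluation times improves on this balance.

**Theorem 2 (Lower bound).** *Every policy has worst-case expected regret at least $c\min\{T,\Psi(\Gamma)\}$. If it plays at most $g$ distinct arms between consecutive evaluations, counting time $0$ as an evaluation, this regret is also at least $c\min\{T,K\Gamma T/(gB)\}$. Both bounds hold on instances with a unique best arm and gaps at least $1/2$.*

The main step shows that $M$ evaluations and $X$ exploratory pulls can monitor at most $\sqrt{MX}/\sigma$ arms.

**Corollary 1 (Minimax rate).** *If $B\ge4K\Gamma\log_2T$, then $c\,\Psi(\Gamma)\le R^\star\le C\ell^2\,\Psi(\Gamma)$.*

Write $R_0=\sqrt{K\Gamma T}$. When $\sigma^2K\ge1$, the budgets covered by the corollary fall into up to three regimes.

| Budget | Order of the regret | Order of the pool size |
|---|---|---|
| $B\le R_0/(\sigma K^{3/2})$ | $\Gamma T/B$ | $K$ |
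| $R_0/(\sigma K^{3/2})\le B\le\sigma^2R_0$ | $(\sigma K\Gamma T)^{2/3}B^{-1/3}$ | $(R_0/(\sigma B))^{2/3}$ |
| $B\ge\sigma^2R_0$ | $R_0$ | $\lceil R_0/B\rceil$ |

The condition on the budget is necessary up to logarithms. A change can be detected with few evaluations, but finding the new best arm may take nearly $K$.

**Proposition 1 (Too few evaluations).** *There is an absolute constant $c_0>0$ such that $B\le c_0K\Gamma/\ln K$ implies $R^\star\ge T/128$. This holds even for noiseless rewards.*

For comparison, the standard label-efficient argument gives the following.

**Proposition 2 (One-round gains).** *Every paired-audit policy has worst-case expected regret at least $c\min\{T,\sigma T\sqrt{K\Gamma/B}\}$.*

Suppose that $R_0$ is polynomially smaller than $T$. Up to logarithms, the number of evaluations necessary and sufficient for regret $R_0$ is then

$$K\Gamma+(\sigma^2+1/K)\sqrt{K\Gamma T},$$

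whereas paired-audit policies need at least order $\sigma^2T$ audits.

As an example, take $\sigma=\Gamma=1$, $K=T^{1/5}$, and $B=T^{2/5}$. Paired-audit policies incur regret $\Omega(T^{9/10})$. Policies that keep the loss values but do not pool incur $\Omega(T^{4/5})$. Pooled-MC achieves $O(T^{2/3}\log^2T)$.

### 5.3 Smooth Drift

Replace the limit on the number of changes by $\sum_{t<T}\|r_{t+1}-r_t\|_\infty\le V$, with $V$ known.

**Proposition 3 (Variation budget).** *Let $\sigma=1$, $B\ge K$, and $1\le V\le T/K$. Set*

$$\Psi_V=\min\big\{T,\;(KV)^{1/3}T^{2/3}+KVT/B\big\}.$$

*The minimax regret lies between $c\,\Psi_V/\ln K$ and $C\ell^2\,\Psi_V$.*

The per-round cost of the budget is thus $KV/B$, the cube of the one-round rate of Li and Li [2025]. Pooling is not needed for this class.

## 6 Limitations and Conclusion

**Limitations.** The upper and lower bounds differ by logarithmic factors. The transition between $B\asymp K\Gamma/\log K$ and $B\asymp K\Gamma\log T$ is not resolved. We assume a known noise scale, exact evaluation on a fixed validation set, and changes that do not react to the controller. The constants are not optimized, and we report no experiments.

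**Conclusion.** When rewards are loss decrements, each target evaluation carries information about all the updates since the previous one. For constant noise, using this information lowers the budget needed for the full-feedback rate from order $T$ to about $\sqrt{K\Gamma T}$. With smaller budgets, the controller should monitor several interventions together, and the cost of doing so is set by the noise that the proxy leaves unexplained.

## A Proofs

We first record three facts about the parameters of epoch $e$. Let $m_i=gn_i$, which bounds the number of own rounds of a test of scale $i$.

Since $\theta\ge T/B$, we have $g\le K$, $Gg\le2K$, and $G\le2B\theta/T$. Together with the definition of $J$, this gives

$$\sum_if_i\le\frac B{32T}\le\frac1{32},\qquad\sum_{i<J}f_im_i\le\frac1{64},\qquad\epsilon_J\le\frac{2Kn_0}\theta.\tag{3}$$

Next, $1+\sigma^2g\le2+\sigma^2KTe/(B\Psi(e))$. Since $\Psi(e)^2\ge KeT$ and $\Psi(e)^3\ge(\sigma KeT)^2/B$, we get $K(1+\sigma^2g)\le3\Psi(e)^2/(eT)$. Hence

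$$Kn_0\le C\ell\,\frac{\Psi(e)^2}{eT},\qquad\frac{Kn_0}\theta\le C\ell\,\frac{\Psi(e)}T.\tag{4}$$

Finally, call a *noise term of scale $i$* either $n_i^{-1}\sum\xi_t$ over at most $n_i$ predictably chosen rounds, or $n_i^{-1}\sum\eta_t$ over at most $gn_i$ such rounds. Such a term is sub-Gaussian with variance parameter at most $(1+\sigma^2g)/n_i\le\epsilon_i^2/(2560\ell)$. Thus

$$\mathbb P\big(|\text{noise term}|>\epsilon_i/16\big)\le2T^{-5}.\tag{5}$$

### A.1 Proof of Lemma 1

The case $i=0$ is trivial. Let $k^\star$ be optimal at round $t$, and suppose that $k^\star\in\mathcal A_h$ for some $h<i$. Validity gives

$$\hat r_h(k^\star)\ge r_t(k^\star)-\epsilon_h\ge\max_{k\in\mathcal A_h}\hat r_h(k)-2\epsilon_h,$$

so $k^\star\in\mathcal A_{h+1}$. Every $k\in\mathcal A_{h+1}$ also satisfies $r_t(k)\ge\hat r_h(k^\star)-3\epsilon_h\ge r_t(k^\star)-4\epsilon_h$. Induction up to $h=i-1$ concludes, since $4\epsilon_{i-1}=8\epsilon_i$. ∎

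### A.2 Proof of Lemma 2

*Duration of a test.* Count all rounds from the launch of a test until it finishes, is cancelled, or reaches the horizon. We claim that, given the past and the pool, a test of scale $i$ has expected duration at most $2m_i$.

Each draw is blank with probability at least $1/2$, so the test makes at most $2m_i$ draws of its own in expectation. By induction on $i$ and (3), its expected duration is at most

$$m_i+2m_i\sum_{h<i}f_h\cdot2m_h\le2m_i.$$

*Revealing pools.* Condition on the past at an $i$-exposed draw before round $t$, and suppose that the outcome is $i$. Since scale $i$ is invalid, we can fix $k\in\mathcal A_i$ for which one of two cases holds.

- If $|p_t(k)-\hat p_i(k)|>\epsilon_i/2$, call the pool *revealing* when it contains $k$.
- Otherwise $|\beta_t(k)-\hat\beta_i(k)|>\epsilon_i/2$. Call the pool *revealing* when $\big|\sum_{k'\in U}(\beta_t(k')-\hat\beta_i(k'))\big|>\epsilon_i/4$.

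In both cases, of any two pools that differ only by $k$, at least one is revealing. The group of $k$ is selected with probability $1/G$, so the pool is revealing with probability at least $1/(2G)$.

Condition on a revealing pool. By Markov's inequality, the duration is at least $8m_i$ with probability at most $1/4$. By (5), the relevant noise term of the test exceeds $\epsilon_i/16$ in absolute value with probability at most $1/4$. If neither happens, then either a nested test raises an alarm, or this test finishes within the segment and raises one itself.

*Counting.* Call a draw *final* if it launches a test of scale $i$ and an alarm ends the epoch during that test or at its end. Every $i$-exposed draw is final with conditional probability at least $f_i/(4G)$. Tests of equal scale are never nested, so an epoch has at most one final draw. The expected number of $i$-exposed draws is therefore at most $4G/f_i=512\,\theta/\epsilon_i$. ∎

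### A.3 Proof of Theorem 1

We analyze the policy without its cap. Let $N=\Gamma+1$ and $\theta_e=\Psi(e)/e$. The exponents of $x$ in $\Psi(x)$ lie in $[1/2,1]$. Hence $\Psi(e)^2/e$ is nondecreasing, and

$$\sum_{e\le N}\theta_e\le2\Psi(N)\le4\Psi(\Gamma).\tag{6}$$

Since $K\le B\le T$, we also have $\theta_e\le\Psi(1)\le3T$. Thus $J\le\log_2T$ in every epoch.

*Step 1 (number of tests).* At most $T$ draws are blank. If more than $B/4$ tests are launched, then more than $B/4$ are launched within the first $2T$ draws. By (3), the number $X$ of launches among these draws satisfies $\mathbb E[2^X]\le e^{B/16}$. The probability of more than $B/4$ launches is thus at most $e^{B/16}2^{-B/4}\le e^{-B/10}\le1/T$, because $B\ge8\log_2T$.

*Step 2 (number of epochs).* Draw in advance the random subset for the $s$-th test of scale $i$ in epoch $e$, for all $e,s\le T$ and $i<J$. Given these subsets, the following are noise terms of scale $i$:

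- the proxy noise of an arm in its calibration, or in one of these tests;
- the residual noise of one of these tests;
- the residual calibration noise, summed over the arms of $\mathcal A_i$ in one of these subsets.

There are at most $4T^4$ such terms. By (5), with probability at least $1-8/T$, each is at most $\epsilon_i/16$ in absolute value.

While an epoch stays within one segment, each test statistic is the difference of two such terms and triggers no alarm. Outside the failure events of Steps 1 and 2, every epoch that ends in an alarm therefore contains a change. There are then at most $N$ epochs, and the number of evaluations is at most $2(B/4)+NK\log_2T\le B$.

Thus, with probability at least $1-9/T$, the cap is never invoked and the first $N$ epochs cover the horizon. The complementary event contributes at most $9$ to the expected regret. It remains to bound the expected regret of the uncapped policy in its first $N$ epochs. We do so without conditioning on these events.

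*Step 3 (classifying rounds).* Let round $t$ belong to a job of scale $j$. Let $i(t)$ be the smallest invalid scale below $j$, or $j$ if there is none. The played arm lies in $\mathcal A_j\subseteq\mathcal A_{i(t)}$, so by Lemma 1 the round costs at most $8\epsilon_{i(t)}$. There are three cases.

(a) *Rounds with $i(t)=j$.* Calibration in epoch $e$ costs at most $\sum_{j<J}8\epsilon_jKn_j\le8\theta_e$. By (3) and (4), exploitation costs at most $C\ell\,\Psi(N)/T$ per round. Charge the own rounds of each test to the draw that launched it. The expected charge per draw is at most

$$\sum_{i<J}8f_im_i\epsilon_i\le\frac{JKn_0}{8\theta}\le C\ell^2\,\frac{\Psi(N)}T.$$

There are at most $2T$ draws in expectation. By (6), this case contributes at most $C\ell^2\Psi(N)$.

(b) *Rounds with $i=i(t)<j$ and at least $8m_i$ rounds left in the segment.* The blank draw just before such a round is $i$-exposed. By Lemma 2, these rounds cost at most $4096\,\theta_e$ in expectation for each epoch $e$ and scale $i$. By (6), the total is at most $C\ell\,\Psi(N)$.

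(c) *Rounds with $i=i(t)<j$ and $x<8m_i$ rounds left in the segment.* By (4),

$$\epsilon_i^2<\frac{8gn_0}x\le\frac{C\ell\,\Psi(N)^2}{NTx}.$$

A segment of length $W$ contributes at most $2\sqrt W$ to the sum of $x^{-1/2}$. Over at most $N$ segments, this sum is at most $2\sqrt{NT}$. The total cost is at most $C\sqrt\ell\,\Psi(N)$.

Adding the three cases and using $\Psi(N)\le2\Psi(\Gamma)$ proves the theorem. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Fix a policy with worst-case expected regret $R>0$ that plays at most $g$ distinct arms between evaluations. Every policy does so for $g=K$. Set

$$n=\lceil\Gamma/2\rceil,\quad W=\lfloor T/n\rfloor,\quad\rho=2R/n,\quad b=2B/n,\quad D=\lfloor100\rho\rfloor+1.$$

If $D>W$, then $100\rho\ge W\ge T/(2n)$, so $R\ge T/400$. We may therefore assume $D\le W$.

*Prior.* Take $Y_t=0$ and independent noises $\eta_t\sim\mathcal N(0,\sigma^2)$. Form $n$ periods of $W$ rounds, and let any leftover rounds keep the last means. Each period contains $m=\lfloor W/D\rfloor\ge W/(2D)$ consecutive *cells* of $D$ rounds.

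By default, arm 1 has mean $1/2$ and the other arms have mean $0$. Independently for each period, with probability $1/2$ the default holds throughout. Otherwise, we draw an arm $k\ge2$ and a cell $u$ uniformly, and arm $k$ has mean $1$ from the start of cell $u$ to the end of the period. There are at most $2n-1\le\Gamma$ changes.

By averaging, some period has both expected regret at most $\rho$ and at most $b$ expected evaluations. Fix it. Let $\mathbb P_0$ and $\mathbb P_{k,u}$ be the laws conditioned on the default and on $(k,u)$ in this period. Let $X$ count the pulls of arms other than 1 in the period, and let $M$ count its evaluations. Then

$$\mathbb E_0X\le4\rho,\qquad\mathbb E_0M\le2b.\tag{7}$$

*Change of measure.* The evaluations in cell $u$ cut it into intervals $I$, each ending with an evaluation. The first interval starts with the cell, and the rounds after the last evaluation are dropped. Let $N_I(k)$ count the pulls of $k$ in $I$, and define

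$$a_I(k)=\frac{N_I(k)}{\sigma\sqrt{|I|}},\qquad v_{k,u}=\sum_{I\text{ in cell }u}a_I(k)^2.$$

Consider the $\sigma$-field generated by the controller's seed, all rewards before the cell, and the evaluations in the cell. It determines all actions in the cell.

No information arrives between evaluations, so each interval and its actions are determined by what precedes it. The sum of its rewards is conditionally Gaussian with variance $\sigma^2|I|$. Its mean is larger by $N_I(k)$ under $\mathbb P_{k,u}$ than under $\mathbb P_0$. The likelihood ratio on this $\sigma$-field is therefore

$$\Lambda=\frac{d\mathbb P_{k,u}}{d\mathbb P_0}=e^{H-v_{k,u}/2},\qquad H=\sum_Ia_I(k)\zeta_I,$$

where the $\zeta_I$ are conditionally standard normal under $\mathbb P_0$. In particular, $\mathbb E_0[e^{-H-v_{k,u}/2}]=1$.

Let $E_{k,u}$ be the event that $k$ is played at most $D/2$ times in cell $u$, and let $F_{k,u}=E_{k,u}\cap\{v_{k,u}\le1\}$. Then $\mathbb E_0[\mathbf 1_{F_{k,u}}/\Lambda]\le\exp(1)<3$. The Cauchy–Schwarz inequality gives

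$$\mathbb P_{k,u}(E_{k,u})\ge\mathbb P_0(F_{k,u})^2/3.$$

Under $\mathbb P_{k,u}$, the event $E_{k,u}$ costs at least $D/4$. Suppose that $\mathbb P_0(F_{k,u})$ averages at least $1/2$ over the $m(K-1)$ pairs. By Jensen's inequality, the period would have expected regret at least $\frac12\cdot\frac D4\cdot\frac1{12}=D/96>\rho$, a contradiction.

Hence, under $\mathbb P_0$, the event $F_{k,u}$ fails for more than $m(K-1)/2$ pairs in expectation. The event $E_{k,u}$ fails for at most $2X/D$ pairs, and $\mathbb E_0[2X/D]<0.08$. The number $Q$ of pairs with $v_{k,u}>1$ therefore satisfies

$$\mathbb E_0Q\ge0.4\,m(K-1)\ge mK/5.\tag{8}$$

*How many pairs can be monitored.* A pair counted by $Q$ requires a pull of $k$ in an interval of cell $u$. Hence $Q\le X$ and $Q\le gM$. For a third bound, let $X_I=\sum_{k\ge2}N_I(k)\le|I|$. Summing over the at most $M$ intervals of all cells,

$$Q\le\sum_{k,u}\sqrt{v_{k,u}}\le\sum_I\sum_{k\ge2}a_I(k)=\sum_I\frac{X_I}{\sigma\sqrt{|I|}}\le\sum_I\frac{\sqrt{X_I}}\sigma\le\frac{\sqrt{MX}}\sigma.$$

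Taking expectations and using (7), (8), and Cauchy–Schwarz,

$$\min\Big\{4\rho,\;2gb,\;\frac{\sqrt{8b\rho}}\sigma\Big\}\ge\frac{mK}5.$$

In particular $\rho\ge1/10$, so $D\le110\rho$ and $mK/5\ge KW/(1100\rho)$. The three inequalities become

$$\rho\ge c\sqrt{KW},\qquad\rho\ge\frac{cKW}{gb},\qquad\rho\ge\frac{c(\sigma KW)^{2/3}}{b^{1/3}}.$$

Substituting $R=n\rho/2$, $W\ge T/(2n)$, and $n\ge\Gamma/2$ gives

$$R\ge c\max\Big\{\sqrt{K\Gamma T},\;\frac{K\Gamma T}{gB},\;\frac{(\sigma K\Gamma T)^{2/3}}{B^{1/3}}\Big\}.$$

This proves Theorem 2. When $K\Gamma\le B\le T$, we have $\Psi(\Gamma)\le3T$, so Corollary 1 follows from Theorems 1 and 2. ∎

### A.5 Proofs of Propositions 1 and 2

*Common reduction.* Take $Y_t=0$ and $\Gamma$ periods of $W=\lfloor T/\Gamma\rfloor$ rounds, with leftover rounds keeping the last means. The means are constant in each period and drawn independently across periods. With probability $1/2$, they follow a null law under which arm 1 is best by a margin $\delta$. Otherwise, they follow alternative $k$, for a uniform $k\ge2$, under which arm $k$ is best by a margin $\delta$.

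At least half of the periods receive at most $2B/\Gamma$ target observations in expectation. In such a period, their number $M$ satisfies $\mathbb E_0M\le4B/\Gamma$.

Let $\tau$ be the average over $k$ of the total variation distance between the null and alternative laws of the history up to the end of the period. For each round $t$ of the period, $\mathbb P_0(A_t\ne1)+\mathbb P_k(A_t=1)$ averages at least $1-\tau$ over $k$. The period thus costs at least $\delta W(1-\tau)/2$. If $\tau\le1/2$ in all these periods, the total expected regret is at least $\delta T/16$.

*Proposition 1.* Use noiseless rewards, and let $\mathbf e_k$ be the $k$-th unit vector. The null means are $\frac18\mathbf 1+\frac38\mathbf e_1+\phi$, and alternative $k$ adds $\frac34\mathbf e_k$. Here $\phi\sim\mathcal N(0,s^2I_K)$ is conditioned on $\|\phi\|_\infty\le1/8$, with $s^{-2}=2560\ln K$. All means lie in $[0,1]$, and the margin is $\delta=1/8$.

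The conditioning removes probability $\pi\le2K^{-19}$. Let primes denote the laws without this conditioning in the period considered. Each primed law is within total variation distance $\pi$ of its unprimed version.

Given the seed and the earlier periods, an evaluation reveals $\langle w,r\rangle$, where the vector $w$ of pull counts is determined by earlier evaluations. By Gram–Schmidt, we may replace these vectors by at most $\min\{M,K\}$ adaptively chosen orthonormal vectors $w_h$. Under the primed laws, each new observation is conditionally Gaussian with variance $s^2$, and alternative $k$ shifts its mean by $\frac34w_h(k)$. The chain rule gives

$$\frac1{K-1}\sum_{k\ge2}\mathrm{KL}(\mathbb P_0'\|\mathbb P_k')\le\frac{9\,\mathbb E_0'\min\{M,K\}}{32s^2(K-1)}\le1440\ln K\Big(\frac{4B}{K\Gamma}+\pi\Big).$$

For $c_0=1/23040$, the right side is at most $0.26$. Pinsker's inequality gives $\tau\le2\pi+\sqrt{0.13}<1/2$, so the regret is at least $T/128$.

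*Proposition 2.* Use $\mathcal N(0,\sigma^2)$ noise, null means $\delta\mathbf e_1$, and alternatives $\delta\mathbf e_1+2\delta\mathbf e_k$. Each audit of arm $k$ contributes $2\delta^2/\sigma^2$ to the divergence from alternative $k$. The average divergence is therefore at most $16\delta^2B/(\sigma^2K\Gamma)$. With $\delta=\min\{1/2,\sigma\sqrt{K\Gamma/(32B)}\}$, Pinsker's inequality gives $\tau\le1/2$. ∎

### A.6 Proof of Proposition 3

*Upper bound.* If $B<K\log_2T$, the trivial bound $T$ suffices. Otherwise, split the horizon into

$$n=\min\big\{\lceil V^{2/3}(T/K)^{1/3}\rceil,\;\lfloor B/(K\log_2T)\rfloor\big\}$$

windows of length at most $2T/n$. In each window, run the calibration and rule (1) afresh, with $g=1$, no tests, and no limit on the scale. A window uses at most $K\log_2T$ evaluations and reaches only scales $j\le\log_2T$.

Let $V'$ be the variation within a window. By (5), with probability at least $1-4T^{-4}$, every estimate in every window satisfies $|\hat r_j(k)-r_t(k)|\le\epsilon_j+V'$ at all rounds $t$ of that window. Under (1), the best mean in $\mathcal A_{j+1}$ is then at most $2V'$ below the best mean in $\mathcal A_j$. Every arm of $\mathcal A_{j+1}$ is also within $4\epsilon_j+2V'$ of the latter. Hence the arms of $\mathcal A_j$ have gap at most $8\epsilon_j+2jV'$.

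If the $x$-th round of the window has scale $j$, then $x\le2Kn_04^j$, so $\epsilon_j\le\sqrt{2Kn_0/x}$. Summing over rounds and windows,

$$\mathbb E[R_T]\le C\sqrt{KTn\ell}+C\ell\,VT/n\le C\ell^2\big((KV)^{1/3}T^{2/3}+KVT/B\big).$$

*Lower bound.* For $1/K\le V\le T/K$ and Bernoulli rewards, every policy has worst-case regret at least $c(KV)^{1/3}T^{2/3}$, even if it observes every $Z_t$ [Besbes et al., 2014, Theorem 1].

For the other term, let $n=\lceil B\ln K/(c_0K)\rceil$. If $n\le T$, use the noiseless construction of Proposition 1 with $n$ periods, and multiply all means by $\min\{1,V/n\}$. The variation is at most $V$, and the regret is at least

$$\frac T{128}\min\Big\{1,\frac Vn\Big\}\ge c\min\Big\{T,\frac{KVT}{B\ln K}\Big\}.$$

If $n>T$, then $KVT/(B\ln K)\le V/c_0\le(KV)^{1/3}T^{2/3}/c_0$, and the first bound suffices. ∎
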